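# The Minimax Regret of Sequential Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a sequential multi-armed bandit (S-MAB), a learner takes up to $l$ actions per round from a set of size $A$, sees one of $F$ feedbacks after each, and receives a single reward when it stops. Tekin and van der Schaar bounded the regret against the myopic *best first* benchmark by $O(lFA\Delta^{-2}\log n)$, using an algorithm tuned with the gap $\Delta$ and the number of rounds $n$. We determine the minimax regret of this problem. First, we give an algorithm that needs neither $\Delta$ nor $n$ and replaces $l$ by $\min\{l,\log n/(\Delta+c)\}$, where $c$ is the smallest action cost. It therefore needs no limit on the length of a round. Then, for a known gap, we give an algorithm whose leading constant tends to $2/27$ as $A$ and $F$ grow and $\Delta+c$ shrinks. We prove that neither the rate nor this constant can be improved. Finally, we find the exact exponent of $n$ when the benchmark may depend on the entire history.

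## 1 Introduction

In tutoring and in medical treatment, several actions are taken before an outcome is measured. Quizzes or clinical tests along the way help to decide what to do next and when to stop. The S-MAB problem [13] models such situations. Its benchmark, called best first (BF), always makes the move with the highest immediate net reward.

The main theorem of [13] bounds the regret of the Feedback Adaptive Learning (FAL) algorithm by $O(lFA\Delta^{-2}\log n)$. FAL must be told the gap, the bound becomes vacuous as $l$ grows, and no lower bound accompanies it. We show that the minimax regret has order

$$\frac{FA\log n}{\Delta^2}\,\min\Big\{l,\ \frac{\log n}{\Delta+c}\Big\}$$

once $n$ exceeds a fixed polynomial in $FA/\Delta$, and that this order is attained without tuning. When the move of the benchmark is determined by the slot and the last feedback, we also obtain the leading term:

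$$\frac{2}{27}\cdot\frac{FA}{\Delta^2}\sum_{k=0}^{l-3}\big(\log n-k(\Delta+c)\big)^+ .$$

Corollary 2 gives the conditions and the relative error. In particular, the optimal regret for rounds of unlimited length grows as $\log^2 n$.

Section 2 reviews earlier work and Section 3 states the model. Section 4 presents the algorithms and their regret bounds. Section 5 proves the lower bounds, Section 6 compares the guarantees, and Section 7 concludes.

## 2 Related Work

The closest results are Theorem 3 and Corollary 1 of [13], and their counterpart for tutoring [14]. The later episodic bandit model [15] has logarithmic regret without a known gap. However, it assumes Markov states and reveals the terminal reward of every step of the episode. In our setting only one reward is seen per round, and it may depend on the whole history.

Greedy benchmarks also appear in combinatorial bandits. Lin, Li and Chen [10] prove tight logarithmic bounds when a reward is seen after each step and the greedy sequence does not react to feedback. Gabillon et al. [4] treat adaptive submodular rewards, and Tajdini, Jain and Jamieson [11] treat non-adaptive submodular maximization with one reward per round. Bounds with little or no dependence on episode length are known for Markov decision processes [12, 17], at the scale $\sqrt n$. None of these results covers the S-MAB problem.

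Several of our tools are borrowed. Stopping in order to measure an action comes from FAL. Passing through known states to explore unknown ones follows Kearns and Singh [8], and halving the accuracy in stages is standard [1]. Lemma 1 is a multiplicative drift argument [2]. Our second algorithm guesses and then verifies, as in [7], using a betting supermartingale, as in [16]. Sequential tests for a known gap, and the square-root weight on the best arm, appear in [5]. Sampling costs in best arm identification are studied in [6]. The new element of our test is a single fixed bet whose evidence pays for the loss of each sample, whatever history the sample comes from.

## 3 Problem Formulation

Let $\mathcal A$ be the set of $A\ge2$ actions and $\mathcal F$ the set of $F$ feedbacks. A *move* is an action or *stop*. Action $a$ has a known cost $c_a\in[0,1)$. We put $c=\min_{a\in\mathcal A}c_a$ and $c_{stop}=0$.

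A *history* $h=(a_1,f_1,\dots,a_t,f_t)$ has *depth* $t\le l$, where $l$ may be infinite. Each round starts at the empty history, called the root, where stop is unavailable. At depth $l$ only stop is available. Taking action $a$ at $h$ produces a feedback whose unknown law depends on $(h,a)$. Stopping at $h$ produces a reward in $[0,1]$ whose unknown law depends on $h$ and has mean $r(h)$. These laws are the same in every round, and a learner must end each round almost surely.

Logarithms are natural, $L=\log n$, and $C$ is a universal constant that may change from line to line.

### 3.1 The Best First Benchmark

Let $y(h,a)$ be the expected reward of taking action $a$ at $h$ and then stopping, and let $y(h,stop)=r(h)$. The *gain* of a move is $g(h,a)=y(h,a)-c_a$. The benchmark selects $\pi(h)=\arg\max_a g(h,a)$. A *BF history* is one that it reaches with positive probability. (The benchmark in [13] ignores costs at the root. This is immaterial for equal costs, and Theorem 1 covers it if costs are omitted from the estimates and the gap at the root.)

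The *state* of a history is $(t,f_t)$, and the root has a state of its own.

**Assumption 1.** *Each state $s$ satisfies at least one of the following.*

*(P) The benchmark makes the same move at all BF histories in $s$.*

*(M) On the BF histories in $s$, $y(h,a)$ is constant for each action $a$, and $r(h)$ depends only on the last action.*

Clause (P) says that the last feedback determines the decision, and it lets all means depend on the entire history. Clause (M) is what the proof in [13] uses when it treats the pooled sample means of FAL as unbiased at every BF history. The assumption printed in [13] compares only histories with the same action sequence. Section 5.2 shows that such a condition on BF histories is too weak for any algorithm to achieve the bound stated there.

**Assumption 2.** *At every BF history of depth below $l$, the gain of $\pi(h)$ exceeds that of every other move by at least $\Delta>0$.*

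Let $\Delta_s\ge\Delta$ be the smallest such gap in state $s$, and let $p_s$ be the probability that the benchmark visits $s$. Put $\theta=\Delta+c$ and $q=1-\theta$. We take $\Delta$ small enough that $\theta<1$. Let $P_t$ be the probability that the benchmark reaches depth $t$.

**Lemma 1.** *Under Assumption 2, $\sum_{k>t}P_k\le q^{t-1}/\theta$ for $t\ge1$. Consequently $P_t\le e^{-(t-2)\theta}/\theta$ for all $t\ge0$.*

*Proof.* Let $T$ be the depth at which the benchmark stops, $h_t$ its history at depth $t$, and $U_t=\mathrm E[(1-r(h_t))\mathbf 1\{T\ge t\}]$. On $\{T>t\}$ we have $y(h_t,\pi(h_t))\ge r(h_t)+\theta$. Hence

$$U_{t+1}\le \mathrm E[(1-r(h_t)-\theta)\mathbf 1\{T>t\}]\le\min\{qU_t,\ U_t-\theta P_{t+1}\}.$$

The first bound gives $U_t\le q^{t-1}$. Summing the second gives $\theta\sum_{k>t}P_k\le U_t$. The last claim follows for $t\ge2$ and is trivial for $t<2$. □

### 3.2 Definition of the Regret

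The net reward of a round is its reward minus the costs of its actions. The regret $R(n)$ is the expected net reward of the benchmark over $n$ rounds minus that of the learner.

Fix $A,F,l,\Delta$, and let all actions cost $c$. Let $\mathcal I$ be the class of instances that satisfy Assumptions 1 and 2. Let $\mathcal I_P$ and $\mathcal I_M$ be the subclasses in which every state satisfies (P) and (M), respectively. The minimax regret $R_n^*(\cdot)$ of a class is the infimum of the worst-case regret over learners that know the class and $n$.

For $l\ge3$ and $n\ge3$, define

$$J=\min\{l-2,\lceil L/\theta\rceil\},\qquad G_n=\sum_{k=0}^{J-1}(L-k\theta).$$

All terms are positive, and $\max\{L,JL/2\}\le G_n\le JL$.

## 4 Learning Algorithms for the S-MAB Problem

Both algorithms assign a *key* to each history. The key determines the depth, and BF histories with the same key have the same benchmark move. A key is either *open*, or *closed* with a stored move. Keys of depth $l$ are closed with stop from the outset.

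In each round the learner follows stored moves until it stops or meets an open key. At an open key it makes a *probe*: it draws a move at random, plays it, stops, and records the reward $Y$. Thus a round contains at most one probe.

The *charge* of a probe at $h$ is the average over the random move $a$ of

- $1-g(h,a)$, if the depth is below $l-1$;
- $g(h,\pi(h))-g(h,a)$, if the depth is $l-1$.

Charges lie in $[0,2]$. A closed key is *wrong* if its stored move differs from $\pi$ at one of its BF histories.

**Lemma 2.** *Condition on the past at the start of a round. Let $t$ be the least depth of a wrong key, with $t=\infty$ and $P_\infty=0$ if there is none. Suppose the round can contain at most $D$ actions. Then a probe at depth at most $t$ occurs at a BF history, and the regret of the round is at most the expected charge incurred at depths below $t$, plus $(1+D)P_t$.*

*Proof.* Couple the learner with the benchmark. They agree until the first history $h$ at which the learner reaches depth $t$, probes, or stops by a stored move. Let $V(h)\le1$ be the benchmark's expected reward from $h$ minus its remaining costs.

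Depth $t$ is reached with probability at most $P_t$, and the loss is then at most $1+D$. An earlier stored stop is correct and loses nothing. An earlier probe with move $a$ loses $V(h)-g(h,a)$. On average this is at most the charge, since $V(h)=g(h,\pi(h))$ at depth $l-1$. □

Successive probes may see different histories, so their means may drift. Randomizing the move keeps comparisons valid. A *block* on a set $\mathcal K$ of moves consists of $N$ probes at adaptively chosen histories $h_1,\dots,h_N$, with fresh uniform moves $a_k\in\mathcal K$. Its estimates and their targets are

$$\hat g(a)=\frac{|\mathcal K|}{N}\sum_k\mathbf 1\{a_k=a\}Y_k-c_a,\qquad \bar g(a)=\frac1N\sum_k g(h_k,a).$$

**Lemma 3.** *For $0<\epsilon\le1$, the probability that the block is completed and $\max_a|\hat g(a)-\bar g(a)|>\epsilon$ is at most $2|\mathcal K|\exp(-N\epsilon^2/(3|\mathcal K|))$.*

*Proof.* Extend an unfinished block by imaginary probes. Freedman's inequality [3] states that martingale differences bounded by $K$, with total conditional variance at most $W$, satisfy

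$$\mathrm P\Big(\Big|\sum_kX_k\Big|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2W+2Kx/3}\Big).$$

Apply it to $X_k=K\mathbf 1\{a_k=a\}Y_k-y(h_k,a)$ with $K=|\mathcal K|$, $W=NK$ and $x=N\epsilon$. Then sum over $a$. □

### 4.1 Regret Bound for Frontier Learning

*Frontier Learning* (FL) uses the pair (state, last action) as the key. It restarts in epochs of lengths $(A+1)^{2^i}$, $i=1,2,\dots$. In an epoch of length $N$, put $\Lambda=\lceil5\log N\rceil$. A block *of level $j$* has $3|\mathcal K|4^j\Lambda$ probes. Every open key starts at level 1 and is handled as in Fig. 1.

> **Probe at an open key of level $j$ in state $s$, with $\epsilon=2^{-j}$.**
>
> 1. *Survey.* The keys of $s$ share one level-$j$ block on all available moves. If it is unfinished, the probe goes to it. Once it is finished, let $u$ be the action with the highest estimate. The survey is *decisive* if $u$ leads every other action by more than $2\epsilon$. It *favours stop* if stop leads $u$ by more than $2\epsilon$.
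> 2. *Duel.* If the survey was already finished, the probe goes to the key's own level-$j$ block on $\{u,stop\}$.
> 3. When the duel ends, compute $\hat e=\hat g(u)-\hat g(stop)$ from it.
>    - If the survey is decisive and $\hat e>2\epsilon$, close with $u$.
>    - If the survey is decisive or favours stop, and $\hat e<-4\epsilon$, close with stop.
>    - Otherwise move the key to level $j+1$.
>
> The root has no duel. It closes with $u$ after a decisive survey and moves up a level after any other.

Figure 1: Pseudocode for FL.

**Theorem 1.** *Under Assumptions 1 and 2, for every $n$ and every $l\le\infty$, FL satisfies*

$$R(n)\le1+2\sum_s\min\Big\{np_s,\ \frac{CA\log(An)}{\Delta_s^2}\Big\},$$

*where the sum is over states of depth below $l$ with $p_s>0$. The same holds for any other definition of state that determines the depth and satisfies Assumption 1.*

*Proof.* Fix an epoch of length $N$. Call a round *good* if every block completed earlier in the epoch is accurate to within $2^{-j}$, where $j$ is its level. At most $N$ blocks are started. Applying Lemma 3 conditionally at the start of each, a round is bad with probability at most $2N(A+1)e^{-\Lambda}\le N^{-3}$.

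Each round closes at most one key, so no round has more than $N$ actions. Bad rounds therefore contribute at most $N(1+N)N^{-3}\le2/N$. The sum over all epochs is below 1.

Next we show by induction that no key is wrong at the start of a good round. By Lemma 2, we may assume that all earlier probes occurred at BF histories. Consider a key of state $s$ as it closes.

- Suppose (P) holds with common move stop. Then $\hat e<2\epsilon$, so the key cannot close with an action.
- Suppose (P) holds with common action $a^*$. No survey favours stop, and a decisive survey has $u=a^*$. In that case $\hat e>-2\epsilon$, so the key can close only with $a^*$.
- Suppose (M) holds. The gain of $u$ is within $2\epsilon$ of that of the best action, and $u$ is the best action if the survey is decisive. If $\hat e>2\epsilon$, then $u$ beats stop. If $\hat e<-4\epsilon$, then stop beats $u$ by more than $2\epsilon$, so it beats every action. Both decisions are correct.

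Now let $j_s$ be the first level with $6\epsilon<\Delta_s$. We claim that no key of $s$ passes this level. If the benchmark stops throughout $s$, the survey favours stop and $\hat e<-4\epsilon$. Otherwise, under either clause, one action leads all other actions by $\Delta_s$ throughout $s$. The survey is then decisive for that action, and each duel gives $|\hat e|>4\epsilon$. In both cases the key closes.

A state has at most $A$ keys, and $2^{j_s}\le12/\Delta_s$. The number of probes at $s$ in the good rounds of the epoch is therefore at most

$$\sum_{j\le j_s}3\big((A+1)+2A\big)4^j\Lambda\le CA\Lambda/\Delta_s^2.$$

Every epoch started by round $n$ has $N\le\max\{(A+1)^2,n^2\}$, and $\log N$ doubles between epochs. So the values of $\Lambda$ sum to at most $C\log(An)$. In addition, a good round probes at $s$ with probability at most $p_s$. Since charges are at most 2, Lemma 2 completes the proof. □

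Theorem 1 charges each state according to its own gap, and rare states cost little even if their gaps are tiny. Lemma 1 shows that deep states are rare.

**Corollary 1.** *For $n\ge A$ and every $l\le\infty$, FL satisfies*

$$R(n)\le\frac{CFA\log n}{\Delta^2}\min\Big\{l,\frac{\log n}{\Delta+c}\Big\}.$$

*Proof.* Let $t=1+\lceil L/\theta\rceil$. At most $1+F\min\{l,t\}$ states have depth at most $t$, and for these we use the second term of the minimum. By Lemma 1, the remaining states satisfy $\sum np_s\le nq^{t-1}/\theta\le1/\theta$. □

### 4.2 Regret Bound for Frontier Learning with Betting

In this subsection the instance lies in $\mathcal I_P$, with $l\ge3$ and $\theta\le1/16$. Like FAL, the learner knows $n$ and $\Delta$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$. They may depend on $A,F,\Delta,c$, but they are uniform in $l$ and in the instance.

The following heuristic explains the design. A Bernoulli probe of mean $y$ loses about $1-y$. It yields about $2\Delta^2/(y(1-y))$ nats against a mean that is $2\Delta$ higher. The loss per nat is $y(1-y)^2/(2\Delta^2)$, which peaks at $y=1/3$ with value $2/(27\Delta^2)$. We therefore centre the bet at $1/3$.

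*Frontier Learning with Betting* (FLB) uses states as keys. It closes all keys of depth $D=J+2$ with stop at the outset. At depth $t<D$ it runs the test in Fig. 2 with threshold

$$B=B_t=L-(t-2)\theta+\log L\in(0,3L].$$

The other parameters are

$$\eta=A^{-1/2}+\sqrt\theta,\qquad \lambda=\frac{9\Delta}{1+2\eta+9\Delta},\qquad \kappa=\frac{2(1+2\eta)}{3\lambda\Delta},\qquad B'=B+L^{2/3}+1.$$

Note that $\eta<1$ and $\kappa\le(1+C\eta)\,2/(27\Delta^2)$.

> 1. *Guess.* Run a block of $\lceil L^{2/3}\rceil$ probes on all available moves. Let $u$ be the move with the highest estimate. Every other move $a$ becomes a *rival*, with score $S(a)=0$.
> 2. *Verify.* Repeat the following for at most $\lceil2A\kappa B'/\eta\rceil$ probes. Let $w=1/(\#\text{rivals}+\sqrt A)$. Draw a move $X$ that equals each rival with probability $w$ and equals $u$ with probability $\sqrt A\,w$. For every rival $a$, add $\log(1+\lambda Z(a))$ to $S(a)$, where
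> $$Z(a)=\big(A^{-1/2}\mathbf 1\{X=u\}-\mathbf 1\{X=a\}\big)\big(Y-\tfrac13\big)+w(c_a-c_u+\Delta).$$
> Remove the rivals with $S(a)\ge B$. If none remains, close with $u$.
> 3. *Fall back.* If rivals remain, run a fresh block of $\lceil27(A+1)(B+\log(2A+2))/\Delta^2\rceil$ probes on all available moves. Close with the move that has the highest estimate.

Figure 2: Pseudocode for the test used by FLB.

**Lemma 4.** *Suppose the test receives an adaptively chosen, possibly interrupted, sequence of BF histories from one state. It closes wrongly with probability at most $2e^{-B}$. Its expected total charge is at most $(A+\sqrt A)\kappa B+O(L^{2/3})$ at depths below $l-1$, and at most $\eta A\kappa B+O(L^{2/3})$ at depth $l-1$.*

*Proof.* Charges are nonnegative, so we may extend an interrupted sequence by imaginary probes. Let $a^*$ be the benchmark's move in this state. Let $\mathrm E_h$ denote expectation given the past and the current history $h$. For a rival $a$, put $\Gamma=g(h,u)-g(h,a)$. Then $|Z(a)|\le1$ and

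$$\mathrm E_hZ(a)=w(\Gamma+\Delta).$$

*Error probability.* If $u\ne a^*$, then $\mathrm E_hZ(a^*)\le0$. Hence $e^{S(a^*)}$ is a nonnegative supermartingale starting at 1. By Ville's maximal inequality it reaches $e^B$ with probability at most $e^{-B}$. By Lemma 3 with $\epsilon=\Delta/3$, Step 3 also errs with probability at most $e^{-B}$.

*Growth of the scores.* Suppose $u=a^*$, so that $\Gamma\ge\Delta$. On $[0,1]$ we have $(Y-\frac13)^2\le\frac49-\frac{1-Y}3$. The first summand of $Z(a)$ thus has second moment at most

$$w\Big[\tfrac49(1+A^{-1/2})-\tfrac13(1-y(h,a))\Big].$$

Its mean is at most $w$ in absolute value, and the second summand is at most $w\theta$ in absolute value. Since $w\le1/2$, the second summand raises the second moment by at most $3w^2\theta\le\frac49w\sqrt\theta$. Therefore

$$\mathrm E_hZ(a)^2\le w\Big[\tfrac49(1+\eta)-\tfrac13(1-y(h,a))\Big].$$

For $|z|\le1$,

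$$\log(1+\lambda z)\ge\lambda z-\frac{\lambda^2z^2}{2(1-\lambda)}=\lambda z-\frac{3z^2}{\kappa}.$$

Writing $\mu(a)=\mathrm E_h\log(1+\lambda Z(a))$, we obtain

$$\begin{aligned}\frac{\kappa\mu(a)}w&\ge\tfrac23(1+2\eta)\Big(\frac\Gamma\Delta+1\Big)-\tfrac43(1+\eta)+1-y(h,a)\\&=\tfrac23\Big(\frac\Gamma\Delta-1\Big)+\tfrac43\eta\frac\Gamma\Delta+1-y(h,a).\end{aligned}$$

Since $c_a\le\eta/3$, this gives

$$\kappa\,\mu(a)\ \ge\ w\big[\eta\,\Gamma/\Delta+1-g(h,a)\big].\tag{1}$$

*Total charge.* For each rival, $\sum\mu(a)-S(a)$, stopped when the rival is removed, is a martingale with $O(L)$ bounded increments. By Kolmogorov's maximal inequality, it exceeds $L^{2/3}$ with probability $O(L^{-1/3})$. By Lemma 3, the guess is wrong with probability $O(L^{-1/3})$. The test never makes more than $O(L)$ probes, so these events contribute $O(L^{2/3})$ to the expected charge. Step 1 contributes the same order.

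Outside these events, a move that is still a rival has $\sum\mu(a)<B+L^{2/3}$. By (1), each term is at least $\eta/(2A\kappa)$. So every rival is removed within the allowed number of probes, and Step 3 is not reached. Score increments are at most 1, so $\sum\mu(a)\le B'$ over the lifetime of each rival.

At depths below $l-1$, rival $a$ accounts for a charge of $\sum w(1-g(h,a))\le\kappa B'$, by (1). If $a'$ is a rival removed last, the candidate accounts for

$$\sqrt A\sum w(1-g(h,u))\le\sqrt A\sum w(1-g(h,a'))\le\sqrt A\,\kappa B'.$$

At depth $l-1$ the candidate accounts for nothing, and each rival accounts for $\sum w\Gamma\le(\Delta/\eta)\kappa B'\le\eta\kappa B'$. There are at most $A$ rivals, and the lemma follows. □

**Theorem 2.** *Let $3\le l\le\infty$ and $\theta\le1/16$. On every instance in $\mathcal I_P$, FLB satisfies*

$$R(n)\le\big(1+C(A^{-1/2}+\sqrt\theta)+o(1)\big)\,\frac{2(F+1)A}{27\Delta^2}\,G_n.$$

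*Proof.* Let $t_\rho$ be the least depth of a wrong key at the start of round $\rho$. It is nonincreasing in $\rho$. For a state of depth $t$, the probes made while $t_\rho\ge t$ form an initial segment of its probes. They occur at BF histories, so Lemma 4 applies to this segment.

If $t_\rho=t<D$, some state of depth $t$ closed wrongly within its segment. This has probability at most $2Fe^{-B_t}$. Keys of depth $D$ can be wrong only if $D<l$, and then $nP_D\le1/\theta$ by Lemma 1. The same lemma gives $ne^{-B_t}P_t\le1/(\theta L)$. The last term in Lemma 2 therefore contributes at most

$$(1+D)\Big(\frac{2FD}{\theta L}+\frac1\theta\Big)=O(J)$$

over all rounds.

It remains to add up the charges. The root has $B_0\le(1+o(1))G_n$. Each depth $1\le t\le\min\{l-2,D-1\}$ has at most $F$ states, and the thresholds of these depths sum to at most $G_n+O(J\log L)$. Depth $l-1$, if it is probed, contributes at most $3\eta FA\kappa L+O(L^{2/3})$. Since $L\le G_n$,

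$$R(n)\le(1+o(1))(F+1)(A+\sqrt A)\kappa G_n+3\eta FA\kappa G_n+O(JL^{2/3}).$$

The claim follows from $G_n\ge JL/2$ and the bound on $\kappa$. □

## 5 Lower Bounds for the S-MAB Problem

### 5.1 A Matching Lower Bound

A learner need not identify the benchmark's moves. It may compare complete strategies directly, and it may offset its losses by outperforming the benchmark. The construction below rules out both shortcuts. The benchmark is optimal in every instance, and the competing strategies are too close in value to be compared directly.

**Theorem 3.** *Let $A\ge2$, $F\ge3$, $3\le l\le\infty$, $\theta\le1/16$ and $n\ge3$. Then*

$$R_n^*(\mathcal I_P\cap\mathcal I_M)\ge(1-3\sqrt\theta)^2\Big(1-8\theta-\frac{C\log(FAL/\Delta)}{L}\Big)\frac{2(F-2)(A-1)}{27\Delta^2}\,G_n.$$

*Proof.* The right-hand side is at most $\bar R=FAL^2/\Delta^3$. We may therefore fix a learner whose regret is at most $\bar R$ throughout the class. Put

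$$b=\sqrt\theta,\qquad v=1-\theta,\qquad d=\frac\Delta{1-b},\qquad\epsilon=\frac{\Delta}{8\bar R}.$$

Then $4\theta\le b\le1/4$ and $d\le4\theta/3\le b/3$.

*The instances.* Number the actions $1,\dots,A$. The feedbacks are $\circ$, $\top$ and $F-2$ *types*. They form a Markov chain that starts from $f_0=\circ$ and does not depend on the actions.

- From $\circ$ the chain moves to $\top$ with probability $\theta/v$ and to each type with probability $\theta^2/(F-2)$. Otherwise it stays.
- From a type it moves to $\top$ with probability $b$. Otherwise it stays.
- The symbol $\top$ is absorbing. If $l$ is finite, the last transition is replaced by $f_l=\top$.

Rewards are Bernoulli. In instance 0, the mean at a history of depth $t$ is given by the table, and it is zero in all cases not listed.

| | $f_t$ is a type | $f_t=\top$ |
|---|---|---|
| $a_t=1$ and $f_{t-1}\ne\top$ | $1/3$ | $v$ |
| $a_t\ne1$, $f_{t-1}$ is a type, and $t<l$ | $1/3-d$ | $v-\epsilon$ |

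Consider $j=(t,i,a)$, where $2\le t\le J+1$, $i$ is a type and $a\ne1$. Instance $j$ differs from instance 0 only at histories of depth $t$ with $f_{t-1}=i$ and $a_t=a$. There the two means are $1/3+d$ and $v+\epsilon$.

We check the gaps at BF histories.

- At the root and after $\circ$, action 1 has gain at least $\theta-c=\Delta$. All other moves have gain at most 0.
- After a type at depth below $l-1$, action 1 leads stop by at least $b(v-\frac13)-c-d\ge\Delta$. It leads each other action by $(1-b)d+b\epsilon\ge\Delta$. The one exception is state $(t-1,i)$ of instance $j$, where $a$ leads action 1 by that amount.
- After a type at depth $l-1$, action 1 has gain at least $7/8$. All other moves have gain at most $5/12$.
- After $\top$, stop has gain at least $v$ and every action has gain $-c$.

Thus Assumption 2 and (P) hold. Clause (M) follows from the table, because the benchmark uses an action other than 1 only in the exceptional state.

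*Regret in these instances.* Draw the whole chain before each round, and let $\tau$ be the time of the first $\top$. The benchmark earns $v-c\,\mathrm E\tau$ per round in instance 0. It earns $\epsilon p_j$ more in instance $j$, where

$$p_j=\mathrm P(f_{t-1}=i,\ f_t=\top)\ge\Big(1-\frac\theta v-\theta^2\Big)^{t-2}\frac{\theta^2b}{F}\ge e^{-(t-2)(1+4\theta)\theta}\,\frac{\theta^2b}F.\tag{2}$$

The last step uses $-\log(1-z)\le z/(1-z)$ and $\theta\le1/16$.

Suppose the learner stops at depth $T$ with mean reward $r$, and consider its deficit $v-r-c(\tau-T)$. The chain enters $\top$ with probability at least $\theta/v$ at each step, and at least $b$ from a type. If the learner stops at $\circ$, the conditional expected deficit is thus at least $v-cv/\theta\ge0$. If it stops at a type, it is at least

$$v-\tfrac13-d-c/b\ \ge\ \omega:=\tfrac23(1-3b).$$

If $T\ge\tau$, the deficit is at least $v-r$.

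Let $N_j$ and $M_j$ count the rounds that stop at depth $t$ with $(f_{t-1},a_t,f_t)$ equal to $(i,a,i)$ and $(i,a,\top)$, respectively. With subscripts denoting instances, we have shown

$$R_0(n)\ge\omega\sum_j\mathrm E_0N_j+\epsilon\sum_j\mathrm E_0M_j,\qquad R_j(n)\ge\epsilon\,(np_j-\mathrm E_jM_j).\tag{3}$$

*Change of measure.* Let $K_j\ge M_j$ count the rounds whose pre-drawn chain has $f_{t-1}=i$ and $f_t=\top$. It is binomial with mean $np_j$. By (3), both $\mathrm E_0M_j$ and $\mathrm E_j[K_j-M_j]$ are at most $\bar R/\epsilon$. For $E=\{M_j\ge np_j/4\}$, Markov's and Chebyshev's inequalities give

$$\mathrm P_0(E)+\mathrm P_j(E^c)\le\mathrm P_0(E)+\mathrm P_j\big(K_j<\tfrac{np_j}2\big)+\mathrm P_j\big(K_j-M_j>\tfrac{np_j}4\big)\le\frac{12\bar R}{\epsilon np_j}.$$

The Bretagnolle–Huber inequality [9, Theorem 14.2] states that the left-hand side is at least $\frac12e^{-\mathrm{KL}(\mathrm P_0,\mathrm P_j)}$. By the chain rule for relative entropy,

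$$\mathrm{KL}(\mathrm P_0,\mathrm P_j)=\mathrm E_0N_j\cdot\mathrm{kl}(\tfrac13-d,\tfrac13+d)+\mathrm E_0M_j\cdot\mathrm{kl}(v-\epsilon,v+\epsilon).$$

The Bernoulli divergence satisfies $\mathrm{kl}(x,x')\le(x-x')^2/(2\min_{z\in[x,x']}z(1-z))$. So the two divergences are at most $9d^2/(1-3d)$ and $8\epsilon^2/\theta$, and the second summand is at most 1. Using (2), we obtain

$$\frac{9d^2}{1-3d}\,\mathrm E_0N_j\ge\log\frac{\epsilon np_j}{24e\bar R}\ge L-(t-2)\theta-4\theta L-C\log(FAL/\Delta).$$

Sum over $j$, and use (3) and $JL\le2G_n$. The theorem follows because

$$\frac{\omega(1-3d)}{9d^2}\ge\frac{2(1-3b)(1-b)^3}{27\Delta^2}\ge\frac{2(1-3b)^2}{27\Delta^2}.\qquad\square$$

**Corollary 2.** *Let $A\ge2$, $F\ge3$, $3\le l\le\infty$ and $\Delta+c\le1/16$.*

*(i) For $n\ge(FA/\Delta)^C$, the minimax regret of each of $\mathcal I$, $\mathcal I_P$ and $\mathcal I_M$ is within universal constant factors of*

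$$\frac{FA\log n}{\Delta^2}\min\Big\{l,\frac{\log n}{\Delta+c}\Big\},$$

*and FL attains this order.*

*(ii) As $n\to\infty$, uniformly in $l$,*

$$R_n^*(\mathcal I_P)=(1+\xi)\,\frac{2FA}{27\Delta^2}\,G_n,\qquad|\xi|\le C\big(F^{-1}+A^{-1/2}+\sqrt{\Delta+c}\big)+o(1).$$

*Proof.* In (i), the first two factors in Theorem 3 are at least $1/16$ and $1/4$, and $G_n\ge L\min\{l,L/\theta\}/6$. Corollary 1 gives the upper bound. Part (ii) combines Theorems 2 and 3. □

### 5.2 Regret without Assumption 1

If each history is its own state, (P) holds trivially and Theorem 1 still applies. Say that an instance has *branching at most $m$* if, after each action of the benchmark, at most $m$ feedbacks make it continue. Every instance has branching at most $F$. For $m\ge2$, put

$$\gamma=\frac{\log m}{\log(m/q)}<1,\qquad k=\Big\lceil\frac{\log(2n)}{\log(m/q)}\Big\rceil.$$

**Theorem 4.** *Consider the instances that satisfy Assumption 2 and have branching at most $m$.*

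*(i) For every $l\le\infty$, FL with histories as states has $R(n)\le CmFA\Delta^{-2}n^\gamma\log(An)$.*

*(ii) If $m\le F-1$, $l>k$ and all costs equal $c$, then every learner has $R(n)\ge q\Delta n^\gamma/8$ on some such instance.*

*Proof.* (i) There are at most $Fm^{t-1}$ BF histories of depth $t\ge1$. Split the sum in Theorem 1 at depth $t=1+\lceil L/\log(m/q)\rceil$. At most $1+2Fmn^\gamma$ states have depth at most $t$. By Lemma 1, the others satisfy $\sum np_s\le n^\gamma/\theta$.

(ii) Let the feedbacks be independent. Each equals $\top$ with probability $\theta$ and is otherwise uniform on $m$ other symbols. Give every feedback word without $\top$ an independent *label*, uniform on a pair of actions. A history is *alive* if it has no $\top$ and each action equals the label of the preceding word. The reward is 1 at an alive history extended by its label and $\top$, and 0 everywhere else.

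At an alive history the label has gain $\Delta$, and other moves have gain at most 0. So the benchmark follows the labels until it sees $\top$ or reaches depth $l$, and Assumption 2 holds. A learner that departs from it at an alive history loses at least $\Delta$, and no departure is profitable.

Draw all feedbacks in advance. In a given round, the first $k$ contain no $\top$ with probability $q^k$. Given this word, it was a prefix in an earlier round with probability at most $n(q/m)^k\le1/2$. If it is new, its label is independent of everything observed so far. The learner then departs at or before this word with probability at least $1/2$. Averaged over the labels, the regret is at least $n\Delta q^k/4\ge q\Delta n^\gamma/8$. □

Thus $\gamma$ is the exact exponent for unlimited rounds when $2\le m\le F-1$.

The construction also explains the form of Assumption 1. If $A\ge2m$, give the $m$ symbols disjoint pairs of actions, and draw the label of each nonempty word from the pair of its last symbol. Two BF histories with the same actions and the same last feedback are then identical, so a condition that compares only such histories holds trivially. For $l=k+1$ the regret is still $\Omega(n^\gamma)$, whereas $lFA\Delta^{-2}\log n=O(\log^2n)$.

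## 6 Illustrative Results

Table 1 compares the guarantees. The leading terms of FLB hold on $\mathcal I_P$, up to the relative error in Corollary 2(ii).

| Algorithm | Needs $\Delta$ and $n$ | Fixed $l$ | $l=\infty$ |
|---|---|---|---|
| FAL, as stated in [13, Corollary 1] | yes | $4\,l\log n$ | no bound |
| FL | no | $O(l\log n)$ | $O\big(\frac{\log^2n}{\Delta+c}\big)$ |
| FLB, matched by Theorem 3 | yes | $\frac2{27}(l-2)\log n$ | $\frac{\log^2n}{27(\Delta+c)}$ |

Table 1: Regret as $n\to\infty$, in units of $FA/\Delta^2$.

For fixed $l$, the order obtained in [13] is optimal, and the limiting constant is more than 54 times smaller than the one stated there. Once $l$ exceeds about $\log n/(\Delta+c)$, allowing longer rounds no longer changes the leading term.

## 7 Conclusion

We determined the minimax regret of the S-MAB problem up to universal constants, for bounded and unbounded rounds, and attained it without knowledge of the gap or the number of rounds. We also found the leading constant, and the exponent that remains when Assumption 1 is dropped. The constant $2/27$ is established under (P), for a known gap, and in the limit of many actions, many feedbacks and small $\Delta+c$. Its value for fixed small $A$ and $F$, for an unknown gap, or under (M) alone remains open.
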